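\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\title{Dimension-Free Filter Stability via Local Dobrushin Coefficients:\\ The Exact Threshold in Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-linear filter is stable if it forgets an incorrect prior. McDonald and Y\"uksel proved exponential stability in expected total variation when $(1-\delta(T))(2-\delta(Q))<1$, where $\delta$ denotes the Dobrushin coefficient and $T,Q$ are the transition and measurement kernels. These coefficients can be exponentially small in the dimension. We consider models with finitely many components, each updated from its neighbours and measured through its own channel. We assume only lower bounds $1-\kappa$ and $1-\eta$ on the Dobrushin coefficients of the local transition and measurement kernels. On every interaction graph, we show that the worst-case $n$-step contraction constant of the filter in expected relative entropy equals a percolation probability. For graphs of degree at most $\Delta\ge2$, this gives a necessary and sufficient condition for decay that is uniform over models, priors and dimension, together with the optimal rate. For unrestricted local channels the condition is $\kappa(2\Delta-1)^2\le1$. The same condition, applied to the squared Dobrushin coefficients, is sufficient for dimension-free stability in expected total variation, uniformly over priors $\mu\ll\nu$. For a single component, $\delta(T)>0$ suffices.
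\end{abstract}

\section{Introduction}

The filter of a partially observed Markov process (POMP) is the conditional law of the hidden state given the measurements. Computing it requires a prior, and the prior $\nu$ used by the observer will usually differ from the true prior $\mu$. Filter stability asks how quickly the resulting error disappears.

McDonald and Y\"uksel \cite{MY} gave an answer that uses only the Dobrushin coefficients of the transition kernel $T$ and the measurement kernel $Q$. For $\mu\ll\nu$ and dominated $Q$, they showed that each filter update multiplies the expected total variation error by at most $\alpha=(1-\delta(T))(2-\delta(Q))$, and hence that
\begin{equation}\label{eq:MY}
E^\mu\tv{\pi_n^\mu-\pi_n^\nu}\le(2-\delta(Q))\,\alpha^n\tv{\mu-\nu}.
\end{equation}
However, $\delta(T)$ measures the chance that the entire state forgets its past in one step. In a system with many components it can be exponentially small, even when every component is very noisy. Then $\alpha<1$ typically fails, and a rate expressed through $\delta(T)$ says little.

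In this paper we replace $\delta(T)$ and $\delta(Q)$ by the Dobrushin coefficients of the individual components. In relative entropy, we determine exactly what these local coefficients guarantee, on every interaction graph and at every time. For graphs of bounded degree we compute the resulting stability threshold and the optimal rate. In total variation we obtain bounds of the form \eqref{eq:MY} whose rate does not depend on the number of components. With one component these bounds recover the rate $\alpha$, and they weaken the hypothesis $\alpha<1$ to $\delta(T)>0$.

\subsection{Notation and Preliminaries}

Let $V$ be a finite set of \emph{sites}. An \emph{interaction graph} assigns to each $v\in V$ a nonempty neighbourhood $N(v)\subseteq V$. It has \emph{degree at most $\Delta$} if every neighbourhood has at most $\Delta$ sites and every site lies in at most $\Delta$ neighbourhoods. The state and measurement spaces are products $\prod_v\mathcal X^v$ and $\prod_v\mathcal Y^v$ of Polish spaces, and
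\[
T(dz|x)=\prod_{v\in V}T^v(dz^v|x^{N(v)}),\qquad Q(dy|x)=\prod_{v\in V}Q^v(dy^v|x^v),
\]
where $x^J=(x^v)_{v\in J}$. Every POMP on Polish spaces has this form with $|V|=1$. No kernel is assumed to have a density.

Under $P^\mu$, the process $(X_n)_{n\ge0}$ is a Markov chain with kernel $T$ and $X_0\sim\mu$. Given this chain, the measurements $Y_n\sim Q(\cdot|X_n)$ are independent. For a nonempty $J\subseteq V$ we write
\[
\pi^\mu_{n,J}=P^\mu(X_n^J\in\cdot\,|\,Y_{[0,n]}),\qquad \pi_n^\mu=\pi^\mu_{n,V}.
\]
We always assume $\mu\ll\nu$, so that $\pi_n^\nu$ is defined $P^\mu$-almost surely. Relative entropy is denoted by $D(\mu\|\nu)$, and it is assumed finite in statements that involve it. The total variation norm is normalized so that $\tv{\mu-\nu}\le2$.

\begin{definition}[\cite{Dob}]
The Dobrushin coefficient of a kernel $K$ is
\[
\delta(K)=1-\tfrac12\sup_{x,x'}\tv{K(\cdot|x)-K(\cdot|x')}.
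\]
\end{definition}

Recall that $K$ contracts the total variation distance between probability measures by the factor $1-\delta(K)$.

\begin{definition}
For $\kappa,\eta\in[0,1]$, let $\cM(\kappa,\eta)$ be the class of models on a given interaction graph such that $\delta(T^v)\ge1-\kappa$ and $\delta(Q^v)\ge1-\eta$ for every $v$. Squaring these lower bounds corresponds to the parameters
\[
\hat\kappa=1-(1-\kappa)^2,\qquad\hat\eta=1-(1-\eta)^2.
\]
\end{definition}

The choice $\eta=1$ leaves the local channels unrestricted.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:main} proves the percolation bound (Theorem \ref{thm:upper}), its exactness (Theorem \ref{thm:exact}) and the threshold (Theorem \ref{thm:threshold} and Corollary \ref{cor:main}). Section \ref{sec:control} treats controlled models, Section \ref{sec:app} gives an example, and Section \ref{sec:conc} concludes.

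\section{Literature Review}\label{sec:lit}

A survey of filter stability is given in \cite{CLvH}. Classical exponential bounds, such as those in \cite{LO}, assume two-sided mixing. The bound \eqref{eq:MY} avoids this assumption and has been used to analyse finite memory control \cite{KY}.

In relative entropy, an earlier result of Boyen and Koller \cite[Fact 1 and Theorem 3]{BK} shows, for finite models, that the expected error contracts by $1-\delta(T)$ at each step. The underlying fact that Dobrushin's coefficient controls convex divergences goes back to Cohen et al.\ \cite{Cohen}. Thus the one-site case of our entropy bound is known. Boyen and Koller also give a one-step bound in terms of local coefficients \cite[Theorem 5]{BK}. It requires the incorrect belief to be a product measure, a property that the exact filter does not preserve.

The closest dimension-free result is due to Rebeschini and van Handel \cite[Corollary 4.7]{RvH1}, who study the product models above. They prove local filter stability when the densities of the $T^v$ lie in $[\varepsilon,\varepsilon^{-1}]$ with
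\begin{equation}\label{eq:RvH}
\varepsilon^{2\Delta}>1-\frac1{6\Delta^2}.
\end{equation}
These density bounds give $\delta(T^v)\ge\varepsilon^2$, so \eqref{eq:RvH} forces $1-\delta(T^v)=O(\Delta^{-3})$. For $\Delta\ge2$ it implies our total variation hypothesis $\delta(T^v)^2\ge1-(2\Delta-1)^{-2}$. Our hypothesis needs no density bounds and reaches the order $\Delta^{-2}$, which we show is optimal. Their conclusion holds for each measurement sequence, whereas ours holds in expectation. Their later work \cite{RvH2} treats weakly interacting components with slow two-sided mixing, a regime that our condition does not cover. They also showed that filter stability can undergo a phase transition in infinite dimension \cite{RvH3}. Dimension-free estimates for other model classes appear in \cite{RW,Wh}.

Our proof builds on the method of Evans and Schulman \cite{ES} and Polyanskiy and Wu \cite[Theorem 5]{PW1}, in which the nodes of a Bayesian network are removed one at a time. That method bounds the divergence between \emph{unconditioned} laws by an oriented percolation probability. Related bounds for independent hidden labels with noisy measurements of their interactions are proved in \cite{AB,PW2}. For the filter we must condition on measurements throughout a dependent network, and a different percolation process appears. Its rules resemble those of $d$-separation \cite{Pearl}. As in Lipschitz percolation \cite{Lip}, its paths can cross closed nodes in one direction.

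\section{Main Result}\label{sec:main}

Fix $n$ and call the elements of $\Lambda=V\times\{0,\dots,n\}$ \emph{nodes}. For $w=(v,t)$ write $X_w=X_t^v$ and $Y_w=Y_t^v$. If $t\ge1$, the \emph{parents} of $w$ are $\pa(w)=N(v)\times\{t-1\}$. Children, ancestors and descendants are defined from this relation.

\begin{definition}
Mark every node \emph{open} with probability $\kappa$ and \emph{active} with probability $\eta$, all marks being independent. The \emph{cluster} of $S\subseteq\Lambda$ is the smallest set $C\supseteq S$ such that
\begin{itemize}
\item[(R1)] the parents of every open node of $C$ belong to $C$;
\item[(R2)] the active descendants of every node of $C$ belong to $C$.
\end{itemize}
Let $\theta_n(J;\kappa,\eta)$ be the probability that the cluster of $J\times\{n\}$ contains a node at time $0$.
\end{definition}

The cluster of a union is the union of the clusters, so
\begin{equation}\label{eq:union}
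\theta_n(J;\kappa,\eta)\le\sum_{v\in J}\theta_n(\{v\};\kappa,\eta).
\end{equation}

\begin{example}\label{ex:basic}
If $|V|=1$, then $\theta_n=\kappa^n$. If $\eta=0$, only (R1) operates, and counting paths gives $\theta_n(J;\kappa,0)\le|J|(\Delta\kappa)^n$.
\end{example}

We will measure the filter error in three ways. Put $f=\frac{d\mu}{d\nu}(X_0)=dP^\mu/dP^\nu$, write $E=E^\nu$, and let $f_\cB=E[f|\cB]$ and $\Phi(z)=z\log z$. For $\sigma$-fields $\cA\subseteq\cB$, let $\lambda$ be the conditional law of $f_\cB$ given $\cA$, and define
\begin{gather*}
H(\cB|\cA)=E[\Phi(f_\cB)-\Phi(f_\cA)],\qquad M(\cB|\cA)=E|f_\cB-f_\cA|,\\
G(\cB|\cA)=E\iint|z-z'|\,\lambda(dz)\lambda(dz')=2\int_0^\infty E\big[\mathrm{Var}(1_{\{f_\cB>c\}}|\cA)\big]\,dc.
\end{gather*}
The quantity $G$ is a conditional Gini mean difference. When $\cA=\sigma(Y_{[0,n]})$ and $\cB=\sigma(Y_{[0,n]},X_n^J)$, Bayes' formula shows that $\frac{d\pi^\mu_{n,J}}{d\pi^\nu_{n,J}}(X_n^J)=f_\cB/f_\cA$ on $\{f_\cA>0\}$. In that case
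\begin{equation}\label{eq:ident}
H(\cB|\cA)=E^\mu D(\pi^\mu_{n,J}\|\pi^\nu_{n,J}),\qquad M(\cB|\cA)=E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}.
\end{equation}
For all $\cA\subseteq\cB$, Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:trivial}
H\le D(\mu\|\nu),\qquad M\le G\le2E|f_\cB-1|\le2\tv{\mu-\nu}.
\end{equation}
Moreover, Jensen's inequality and the variance formula for $G$ give
\begin{equation}\label{eq:mono}
H(\cB|\cA)\le H(\cB|\cA'),\qquad G(\cB|\cA)\le G(\cB|\cA')\qquad\text{if }\cA'\subseteq\cA.
\end{equation}
This monotonicity fails for $M$, which is the reason for the factor $2-\delta(Q)$ in \eqref{eq:MY}. Working with $G$ avoids that loss.

The next lemma describes the effect of one noisy kernel. Its starting point is an inequality for signed measures from \cite{Cohen}.

\begin{lemma}\label{lem:step}
Let $R,\xi,W$ take values in Polish spaces. Suppose that, under $P^\nu$, the law of $W$ given $(R,\xi,f)$ is $K_R(\cdot|\xi)$, where $\delta(K_r)\ge1-p$ for all $r$ and some $p\in[0,1]$. Put $\cB=\sigma(R,W)$, $\cB_0=\sigma(R)$ and $\cB_1=\sigma(R,\xi)$, and let $\cA\subseteq\cB_0$. Then
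\[
F(\cB|\cA)\le(1-p)F(\cB_0|\cA)+pF(\cB_1|\cA)\qquad\text{for }F\in\{H,M\}.
\]
The same holds for $F=G$ with $p$ replaced by any $q\in[1-(1-p)^2,1]$.
\end{lemma}

\begin{proof}
Let $m$ be a finite signed measure with total mass $\bar m$. After a change of sign, its Jordan decomposition is $m=aP_1-bP_2$ with $a\ge b\ge0$ and probability measures $P_1,P_2$. Since $m=b(P_1-P_2)+(a-b)P_1$,
\[
\tv{K_rm}\le2pb+(a-b)=(1-p)|\bar m|+p\tv m.
\]
Apply this to $m(dx)=(f_{\cB_1}(r,x)-c)P^\nu(\xi\in dx|R=r)$, where $c\in\mathbb R$. The hypothesis gives $f_\cB=E[f_{\cB_1}|R,W]$, so $K_rm$ has density $f_\cB-c$ with respect to the law of $W$ given $R=r$. Therefore
\[
E\big[|f_\cB-c|\,\big|R\big]\le(1-p)|f_{\cB_0}-c|+pE\big[|f_{\cB_1}-c|\,\big|R\big].
\]
Let $\lambda,\lambda_0,\lambda_1$ be the conditional laws of $f_\cB,f_{\cB_0},f_{\cB_1}$ given $\cA$, and put $\lambda_p=(1-p)\lambda_0+p\lambda_1$. Almost surely, for all rational $c$ and hence for all $c$,
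\begin{equation}\label{eq:cx}
\int|z-c|\,\lambda(dz)\le\int|z-c|\,\lambda_p(dz),\qquad\int|z-c|\,\lambda_0(dz)\le\int|z-c|\,\lambda_1(dz).
\end{equation}
The second inequality is Jensen's. Taking $c=f_\cA$ proves the claim for $M$. The claim for $H$ follows from the identity
\[
E\Phi(Z)=\frac12\int_0^\infty\big(E|Z-c|-|1-c|\big)\frac{dc}c,\qquad Z\ge0,\ EZ=1.
\]
For $G$, write $\langle\lambda,\lambda'\rangle=\iint|z-z'|\lambda(dz)\lambda'(dz')$. Applying \eqref{eq:cx} in each variable gives
\[
\langle\lambda,\lambda\rangle\le\langle\lambda_p,\lambda_p\rangle,\qquad\langle\lambda_0,\lambda_0\rangle\le\langle\lambda_0,\lambda_1\rangle\le\langle\lambda_1,\lambda_1\rangle.
\]
Expanding $\langle\lambda_p,\lambda_p\rangle$, we obtain $\langle\lambda,\lambda\rangle\le(1-q)\langle\lambda_0,\lambda_0\rangle+q\langle\lambda_1,\lambda_1\rangle$. Taking expectations completes the proof.
\end{proof}

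\begin{theorem}\label{thm:upper}
For every interaction graph, every model in $\cM(\kappa,\eta)$, all $\mu\ll\nu$, and all $n$ and $J$,
\begin{align}
E^\mu D(\pi^\mu_{n,J}\|\pi^\nu_{n,J})&\le\theta_n(J;\kappa,\eta)\,D(\mu\|\nu),\label{eq:KL}\\
E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}&\le2\,\theta_n(J;\hat\kappa,\hat\eta)\,\tv{\mu-\nu}.\label{eq:TV}
\end{align}
\end{theorem}

\begin{proof}
Call $\Gamma\subseteq\Lambda$ \emph{ancestral} if it contains $V\times\{0\}$ and the parents of each of its nodes. For $S\subseteq\Gamma$ and $F\in\{H,M,G\}$, put
\[
F(\Gamma,S)=F\big(\sigma(Y_\Gamma,X_S)\,\big|\,\sigma(Y_\Gamma)\big).
\]
Let $\theta(\Gamma,S)$ be the probability that the cluster of $S$, formed inside $\Gamma$, reaches time $0$. Define $\hat\theta(\Gamma,S)$ in the same way with parameters $\hat\kappa,\hat\eta$. We prove by induction on $|\Gamma|$ that
\begin{equation}\label{eq:ind}
H(\Gamma,S)\le\theta(\Gamma,S)D(\mu\|\nu),\qquad G(\Gamma,S)\le2\hat\theta(\Gamma,S)\tv{\mu-\nu}.
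\end{equation}
By \eqref{eq:ident} and $M\le G$, the theorem follows on taking $\Gamma=\Lambda$ and $S=J\times\{n\}$.

If $S$ is empty, both left sides vanish. If $S$ contains a node at time $0$, then $\theta=\hat\theta=1$ and \eqref{eq:trivial} applies. These cases include the base of the induction.

Otherwise, choose a node $w=(v,t)$ of latest time among the nodes of $S$ and their descendants in $\Gamma$. Then $t\ge1$ and $w$ has no child in $\Gamma$, so $\Gamma'=\Gamma\setminus\{w\}$ is ancestral. Set
\[
S_0=S\setminus\{w\},\qquad S_1=S_0\cup\pa(w),\qquad R=(Y_{\Gamma'},X_{S_0}),\qquad\xi=X_{\pa(w)},
\]
and
\[
(W,p,q)=\begin{cases}\big((X_w,Y_w),\ \kappa,\ \hat\kappa\big)&\text{if }w\in S,\\ \big(Y_w,\ \kappa\eta,\ \hat\kappa\hat\eta\big)&\text{if }w\notin S.\end{cases}
\]
In both cases $\sigma(R,W)=\sigma(Y_\Gamma,X_S)$.

The set $\Gamma'$ contains neither $w$ nor a descendant of $w$. Hence, given $(X_{\Gamma'},Y_{\Gamma'})$, the pair $(X_w,Y_w)$ has law $T^v(dx|\xi)Q^v(dy|x)$. Since $(R,\xi,f)$ is a function of $(X_{\Gamma'},Y_{\Gamma'})$, the hypothesis of Lemma \ref{lem:step} holds with the stated $p$. The stated $q$ is admissible because
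\[
\hat\kappa\hat\eta-\big(1-(1-\kappa\eta)^2\big)=2\kappa\eta(1-\kappa)(1-\eta)\ge0.
\]
We first use \eqref{eq:mono} to replace the conditioning field $\sigma(Y_\Gamma)$ by $\sigma(Y_{\Gamma'})$, and then apply the lemma. This gives
\begin{align*}
H(\Gamma,S)&\le(1-p)H(\Gamma',S_0)+pH(\Gamma',S_1),\\
G(\Gamma,S)&\le(1-q)G(\Gamma',S_0)+qG(\Gamma',S_1).
\end{align*}

The percolation probabilities satisfy the same relations with equality. Indeed, $w$ has no child in $\Gamma$, so it cannot enter the cluster through (R1). By its choice, it belongs to the cluster exactly when it is in $S$ or is active. Its only effect on the other nodes is to add $\pa(w)$ if it is also open. This event has probability $p$ and is independent of the marks in $\Gamma'$. Thus
\[
\theta(\Gamma,S)=(1-p)\theta(\Gamma',S_0)+p\,\theta(\Gamma',S_1),
\]
and likewise for $\hat\theta$ with $q$. This proves \eqref{eq:ind}.
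\end{proof}

Rule (R2) may seem wasteful, since it passes through closed nodes at no cost. However, a filter that is very confident in a wrong prior will explain the data by rare transitions at such nodes. The next theorem shows that nothing is lost in \eqref{eq:KL}.

\begin{theorem}\label{thm:exact}
For every interaction graph and all $\kappa\in(0,1]$, $\eta\in[0,1]$, there is a model in $\cM(\kappa,\eta)$ with countable alphabets such that, for all $n$ and $J$,
\[
\sup_{0<D(\mu\|\nu)<\infty}\frac{E^\mu D(\pi^\mu_{n,J}\|\pi^\nu_{n,J})}{D(\mu\|\nu)}=\theta_n(J;\kappa,\eta)\le\sup_{\mu\ll\nu,\ \mu\ne\nu}\frac{E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}}{\tv{\mu-\nu}}.
\]
\end{theorem}

\begin{proof}
Define a \emph{record} recursively as either the symbol $*$ or a nonempty finite tuple of records. The state of a site is a pair $(b,r)$ consisting of a bit and a record. Given the states $(b_u,r_u)_{u\in N(v)}$, put $\bar r=(r_u)_{u\in N(v)}$. With probability $1-\kappa$, the kernel $T^v$ outputs $(0,*)$. With probability $\kappa$, it outputs
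\[
\begin{cases}
(0,\bar r)&\text{if all }b_u=0,\\
(1,\bar r)\text{ or }(1,*)\text{, with equal probabilities,}&\text{if all }b_u=1,\\
(0,*)&\text{otherwise.}
\end{cases}
\]
The channel $Q^v$ reports the record with probability $\eta$ and an erasure symbol otherwise. This model belongs to $\cM(\kappa,\eta)$.

Let $\mu$ put every site in state $(0,*)$, and let $\mu'$ put every site in state $(1,*)$. Under either prior, only finitely many trajectories up to time $n$ have positive probability. Under $P^\mu$ all bits are $0$. Call a node at a positive time open if its record is not $*$, and active if its measurement is not erased. Under $P^\mu$ these marks are independent with probabilities $\kappa$ and $\eta$. Marks at time $0$ play no role in the cluster. Fix a trajectory of positive $P^\mu$-probability. It has the following two properties.

(a) \emph{Its measurements have positive $P^{\mu'}$-probability.} Keep all records and measurements, and change every bit to $1$. Each transition of the new trajectory has positive probability.

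(b) \emph{If the cluster of $J\times\{n\}$ reaches time $0$, then its value of $(X_n^J,Y_{[0,n]})$ has $P^{\mu'}$-probability zero.} Suppose that a second trajectory, of positive $P^{\mu'}$-probability, has the same value. Let $A$ be the set of nodes at which the two trajectories have the same state. Then $A\supseteq J\times\{n\}$.

If $w\in A$ is open, its state is $(0,r)$ with $r\ne*$. Such a state determines the bits and records of all parents, so $\pa(w)\subseteq A$. Next, every $w\in A$ has bit $0$, and therefore all its descendants have bit $0$ in both trajectories. An active descendant also has the same record in both, so it lies in $A$. Thus $A$ is closed under (R1) and (R2), and it contains a node at time $0$. This is impossible, because the initial bits differ.

Now let $\nu_\epsilon=\epsilon\mu+(1-\epsilon)\mu'$, so that $D(\mu\|\nu_\epsilon)=\log(1/\epsilon)$. Priors of this form also appear in \cite[Section 4]{BK}. Write $P,P'$ for the mass functions of $(X_n^J,Y_{[0,n]})$ under $P^\mu,P^{\mu'}$, and let $B=\{P>0,\ P'=0\}$. By (b), $P(B)\ge\theta_n(J;\kappa,\eta)$. Given measurements $y$,
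\[
\pi^{\nu_\epsilon}_{n,J}(x)=\frac{\epsilon P(x,y)+(1-\epsilon)P'(x,y)}{\epsilon P(y)+(1-\epsilon)P'(y)}.
\]
By (a), this is $O(\epsilon)$ for $(x,y)\in B$ as $\epsilon\to0$. Consequently
\begin{align*}
E^\mu D(\pi^\mu_{n,J}\|\pi^{\nu_\epsilon}_{n,J})&\ge P(B)\log(1/\epsilon)-O(1),\\
E^\mu\tv{\pi^\mu_{n,J}-\pi^{\nu_\epsilon}_{n,J}}&\ge2P(B)-O(\epsilon).
\end{align*}
Both suprema are therefore at least $\theta_n(J;\kappa,\eta)$. The equality follows from \eqref{eq:KL}.
\end{proof}

We next solve the percolation problem for the class of graphs of bounded degree. Let $\zeta$ be the smallest solution in $[0,1]$ of
\begin{equation}\label{eq:zeta}
\zeta=1-(1-\eta)(1-\kappa\zeta)^\Delta.
\end{equation}
The condition that takes the place of $\alpha<1$ is
\begin{equation}\label{eq:cond}
\kappa\big(\Delta+(\Delta-1)\sqrt\zeta\,\big)^2\le1.
\end{equation}
For $\eta=1$ we have $\zeta=1$, and the condition reads $\kappa(2\Delta-1)^2\le1$.

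\begin{theorem}\label{thm:threshold}
Let $\Delta\ge2$ and $\kappa,\eta\in(0,1]$. Let $\Theta_n$ be the supremum of $\theta_n(\{v\};\kappa,\eta)$ over all interaction graphs of degree at most $\Delta$ and all sites $v$.
\begin{itemize}
\item[(i)] If \eqref{eq:cond} holds, then $\Theta_n\le\gamma^n$ for all $n$ and $\Theta_n^{1/n}\to\gamma$. Here $\gamma=\gamma(\kappa,\eta)\le\sqrt\kappa<1$ is the smaller root of
\begin{equation}\label{eq:gamma}
(1-\Delta\kappa/\gamma)(1-\Delta\gamma)=(\Delta-1)^2\kappa\zeta.
\end{equation}
\item[(ii)] If \eqref{eq:cond} fails, then $\inf_n\Theta_n>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the cluster on a tree.} Take the infinite oriented tree in which every vertex has $\Delta$ parents and $\Delta$ children. Fix a vertex $o$, delete the edge to one of its children, and let $\mathbb T$ be the component of $o$. Assign integer times so that $o$ has time $n$ and each parent is one unit earlier than its child. Mark the vertices as before, and let $C$ be the cluster of $\{o\}$ in $\mathbb T$.

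A step of a path is \emph{backward} if it goes to a parent and \emph{forward} if it goes to a child. A \emph{peak} is a vertex entered forward and left backward. Call $x$ \emph{lit} if there is a forward path $x=x_0,\dots,x_j$, with $j\ge0$, such that $x_1,\dots,x_j$ are open and $x_j$ is active. Thus $x$ is lit exactly when it is active or has an open lit child. By bounding $j$ and passing to the limit, we see that a vertex with a full tree of descendants is lit with probability $\zeta$.

Call a geodesic from $o$ \emph{live} if every vertex that it leaves backward is open and every peak is lit. The descendants of its peaks form disjoint full trees lying off the geodesic. Hence a geodesic with $b$ backward steps and $k$ peaks is live with probability $\kappa^b\zeta^k$.

Let $A$ be the set of $x$ such that the geodesic from $o$ to $x$ is live and, if its last step is forward, $x$ is lit. We claim that $C=A$.

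We prove $A\subseteq C$ by induction on the distance from $o$. If $x\in A$ is entered backward, its predecessor is open and lies in $A$, so (R1) applies. If $x$ is entered forward, the final run of forward steps begins at a vertex of $A$. Rule (R2) puts the active end of the path lighting $x$ in $C$. Applying (R1) back along that path gives $x\in C$.

For the converse, we check that $A$ is closed under both rules. Let $x\in A$ be open and let $u$ be a parent of $x$. If $u$ is not the predecessor of $x$, the geodesic extends to a live geodesic ending at $u$. If $u$ is the predecessor, then $x$ is entered forward and is lit, so $u$ is lit too. In both cases $u\in A$. Now let $y$ be an active descendant of some $x\in A$. The geodesic to $y$ is an initial part of the geodesic to $x$, followed by forward steps. It is therefore live, and $y$ is lit. This proves the claim.

\emph{Step 2: a branching process.} Let generation $k$ consist of the vertices at time $n-k$ whose geodesic is live and reaches that time first at its endpoint. By Step 1, $C$ reaches time $0$ exactly when generation $n$ is nonempty. The subtrees beginning at the members of a generation are disjoint copies of $\mathbb T$. Their marks are not used in determining that generation or earlier ones. The generations therefore form a Galton--Watson process, with infinite offspring numbers allowed.

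Its mean $g$ is the total weight $\sum\kappa^b\zeta^k$ of the non-backtracking paths that start at a vertex entered backward and stop on first reaching an earlier time. Let $h$ be the same sum for a vertex entered forward, counted as a peak if it is left backward. A path that begins with a forward step must first return to its initial time and then descend one more unit. Hence
\begin{equation}\label{eq:gh}
g=\Delta\kappa+(\Delta-1)hg,\qquad h=(\Delta-1)\kappa\zeta+\Delta hg.
\end{equation}
Induction on a bound for the path length shows that $(g,h)$ is the minimal solution in $[0,\infty]^2$.

Both $g$ and $h$ are positive, so $g<\infty$ implies $h<\infty$. Eliminating $h$ shows that the finite solutions of \eqref{eq:gh} correspond to the roots of \eqref{eq:gamma} in $(\Delta\kappa,1/\Delta)$. This interval is nonempty exactly when $\Delta\sqrt\kappa<1$. The left side of \eqref{eq:gamma} then vanishes at its endpoints and has maximum $(1-\Delta\sqrt\kappa)^2$ at $\sqrt\kappa$. Thus $g=\gamma\le\sqrt\kappa$ if \eqref{eq:cond} holds, and $g=\infty$ otherwise.

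\emph{Step 3: the upper bound.} We use a covering argument in the manner of \cite{BS}. For a graph of degree at most $\Delta$, consider the tree of non-backtracking walks in $\Lambda$ from $(v,n)$, with the inherited orientation. It embeds in $\mathbb T$, preserving times. Every path in $\Lambda$ lifts to this tree from any lift of its starting node.

Grow the cluster of $(v,n)$ by applying (R1) and (R2) in a fixed order. Inspect each mark only when it is first needed, and keep one lift for every node found, starting with $o$. Read the open mark of a found node at its lift. Read the active mark of a descendant at the end of a lifted forward path leading to it. Lift each newly found node along the edge or path just used.

No mark of $\mathbb T$ is read twice, so this exploration has the law of the exploration in $\Lambda$. All the chosen lifts lie in $C$. Hence $\Theta_n$ is at most the probability that generation $n$ is nonempty, which is at most $g^n$.

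\emph{Step 4: the lower bound.} Fix $L\ge1$. In the branching process, retain an offspring of $x$ only if the geodesic from $x$ to it, and some lighting path for each of its peaks, lie within distance $L$ of $x$. This gives a Galton--Watson process $(Z_k)$ with bounded offspring numbers. Its mean $g_L>0$ increases to $g$ as $L\to\infty$.

For $n\ge L$, let $V$ be the ball of radius $Ln$ about $o$. Let $N(v)$ be the set of parents of $v$ in $V$, or $\{v\}$ if there are none. The latter case occurs only at leaves of the ball, so the degree is at most $\Delta$. The map $x\mapsto(x,\text{time of }x)$ embeds the part of the ball with times in $[0,n]$ into $\Lambda$, preserving the parent relation.

A fixed path of $L$ backward steps from $o$ is live with probability $\kappa^L$. Start the truncated process at its endpoint. The first $n-L$ generations, including their geodesics and lighting paths, use only the embedded part of the ball. Therefore
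\[
\Theta_n\ge\kappa^L\,P(Z_{n-L}>0).
\]
In case (i), $g_L<1$. The second moment of $Z_k$ is then $O(g_L^k)$, so the Cauchy--Schwarz inequality gives $P(Z_k>0)\ge c_Lg_L^k$ with $c_L>0$. Letting $n\to\infty$ and then $L\to\infty$ yields $\liminf\Theta_n^{1/n}\ge\gamma$. In case (ii), choose $L$ with $g_L>1$. Then $(Z_k)$ survives with positive probability. Since also $\Theta_n\ge\kappa^n$ for $n<L$, we obtain $\inf_n\Theta_n>0$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\Delta\ge2$ and $\kappa,\eta\in(0,1]$. Consider the models in $\cM(\kappa,\eta)$ on graphs of degree at most $\Delta$, with priors $\mu\ll\nu$.
\begin{itemize}
\item[(i)] If \eqref{eq:cond} holds, then every such model satisfies
\begin{align*}
E^\mu D(\pi^\mu_{n,J}\|\pi^\nu_{n,J})&\le|J|\gamma^nD(\mu\|\nu),\\
E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}&\le\big(2|J|\gamma^nD(\mu\|\nu)\big)^{1/2}.
\end{align*}
In the first bound no smaller rate is valid for the whole class, even with a larger constant.
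\item[(ii)] If \eqref{eq:cond} holds for $(\hat\kappa,\hat\eta)$, with $\zeta$ computed from these parameters, then every such model satisfies
\[
E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}\le2|J|\,\gamma(\hat\kappa,\hat\eta)^n\tv{\mu-\nu}.
\]
\item[(iii)] If \eqref{eq:cond} fails, there is $c>0$ with the following property. For every $n$ there are a graph, a model, a singleton $J$ and priors for which both ratios in Theorem \ref{thm:exact} are at least $c$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper}, \ref{thm:exact} and \ref{thm:threshold} with \eqref{eq:union}. The second bound in (i) follows from the inequalities of Pinsker and Jensen. In (iii), use the priors $\mu,\nu_\epsilon$ from the proof of Theorem \ref{thm:exact} with $\epsilon$ small.
\end{proof}

The same induction also extends the rate in \eqref{eq:MY} to networks.

\begin{proposition}\label{prop:MY}
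Consider a model in $\cM(\kappa,\eta)$ on a graph of degree at most $\Delta$, where $\Delta\ge1$. Suppose that $\rho\in[0,1/\Delta)$ satisfies
\[
\rho\ge\Delta\kappa(1+\eta)+\frac{2\Delta(\Delta-1)\kappa\eta\rho}{1-\Delta\rho}.
\]
Then $E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}\le2|J|\rho^n\tv{\mu-\nu}$ for all $\mu\ll\nu$.
\end{proposition}

\begin{proof}
Consider walks in an ancestral set $\Gamma$ that stop on first reaching time $0$ and never immediately undo a backward step. Give a backward step weight $2\kappa\eta$ if it follows a forward step, and weight $\kappa(1+\eta)$ otherwise. Forward steps have weight $1$, and weights multiply along a walk. Let $\Sigma(\Gamma,S)$ be the total weight of these walks starting in $S$. We claim that
\[
M(\Gamma,S)\le2\,\Sigma(\Gamma,S)\tv{\mu-\nu}.
\]
This is clear if $S$ is empty or meets time $0$. Otherwise, use the notation in the proof of Theorem \ref{thm:upper}. Insert $E[f|Y_{\Gamma'}]$ by the triangle inequality and apply Lemma \ref{lem:step} to both terms, taking $R=Y_{\Gamma'}$ and $W=Y_w$ in the second. We obtain
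\[
M(\Gamma,S)\le(1-p)M(\Gamma',S_0)+pM(\Gamma',S_1)+\kappa\eta\,M(\Gamma',\pa(w)).
\]
By induction, this is at most $2\tv{\mu-\nu}$ times
\[
\Sigma(\Gamma',S_0)+(p+\kappa\eta)\,\Sigma(\Gamma',\pa(w)).
\]
Fix a forward path from $S$ to $w$, of length zero if $w\in S$. The second term is the weight of the walks that follow this path, step to a parent of $w$, and continue in $\Gamma'$. These walks visit $w$, while those counted in the first term do not. The sum is thus at most $\Sigma(\Gamma,S)$, proving the claim.

Put $h=2\Delta\kappa\eta/(1-\Delta\rho)$. Then
\[
\rho\ge\Delta\kappa(1+\eta)+(\Delta-1)h\rho,\qquad h=2\Delta\kappa\eta+\Delta h\rho.
\]
By induction on a bound for the length, the continuations of a walk from time $t$ have total weight at most $\rho^t$ after a backward step, and at most $h\rho^{t-1}$ after a forward step. The first estimate also applies at the start of a walk from time $n$, where there are no children. Hence $\Sigma(\Lambda,J\times\{n\})\le|J|\rho^n$.
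\end{proof}

\begin{corollary}\label{cor:one}
Every POMP on Polish spaces satisfies, for all $\mu\ll\nu$,
\[
E^\mu\tv{\pi_n^\mu-\pi_n^\nu}\le2\Big[(1-\delta(T))\min\{2-\delta(Q),\,1+\delta(T)\}\Big]^n\tv{\mu-\nu}.
\]
The rate is less than $1$ whenever $\delta(T)>0$.
\end{corollary}

\begin{proof}
Take $|V|=1$. Then \eqref{eq:TV} and Example \ref{ex:basic} give the rate $1-\delta(T)^2$. If $\alpha<1$, Proposition \ref{prop:MY} with $\Delta=1$ gives the rate $\alpha$.
\end{proof}

\begin{remark}
Our total variation estimates are $n$-step bounds like \eqref{eq:MY}; they do not assert that the error decreases at each step. Also, the graph and priors in Corollary \ref{cor:main}(iii) depend on $n$. A fixed model with $\kappa<1$ has $\delta(T)\ge(1-\kappa)^{|V|}>0$ and is stable by Corollary \ref{cor:one}. What fails above the threshold is uniformity in the dimension.
\end{remark}

\begin{remark}
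By Example \ref{ex:basic}, the unobserved state forgets its prior at a dimension-free rate when $\kappa<1/\Delta$. For every $\eta>0$, condition \eqref{eq:cond} requires $\kappa<1/\Delta^2$. Thus, for $\Delta^{-2}\le\kappa<\Delta^{-1}$, arbitrarily weak measurements can destroy uniform dimension-free stability.
\end{remark}

\begin{remark}
For $\eta=1$, the order $\Delta^{-2}$ is necessary even if we require $d\mu/d\nu\le2$. To see this, we use a sign symmetry, as in \cite{RvH3}. Let each node draw a fresh uniform sign. With probability $\kappa$ the node is open, and it also stores the products of its sign with those of its parents. The channel reports what is stored, but not the sign. Let $\mu$ make all initial signs positive, and let $\nu$ make them all equal to one uniform sign.

By symmetry, the sign at $(v,n)$ is uniform under $\pi_n^\nu$. Under $\pi_n^\mu$ it is known whenever $(v,n)$ is joined to time $0$ by edges whose later endpoint is open. On that event the total variation error at $v$ is at least $1$. On $\mathbb T$, use paths made of $j\ge0$ forward-backward pairs followed by one backward step. They generate a branching process of mean $\Delta\kappa\sum_{j\ge0}(\kappa(\Delta-1)^2)^j$. If $\kappa(\Delta-1)^2\ge1$, this mean is infinite, and Step 4 above gives graphs on which the expected error stays bounded away from zero.
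\end{remark}

\section{Controlled Case}\label{sec:control}

Now let $X_t^v$ be drawn from $T^v(\cdot|X_{t-1}^{N(v)},U_{t-1}^v)$, where $U_{t-1}^v$ is a control action. Call a policy \emph{local} if each $U_{t-1}^v$ is a measurable function of the measurements at the ancestors of $(v,t)$. This includes controllers with unlimited memory that pass their information along the interaction graph, one edge per time step. For $|V|=1$, every deterministic policy based on the measurement history is local. The same policy is used to define $P^\mu$ and $P^\nu$.

\begin{theorem}
Suppose that $\delta(T^v(\cdot|\cdot,u))\ge1-\kappa$ and $\delta(Q^v)\ge1-\eta$ for all sites $v$ and actions $u$. Then the bounds of Theorem \ref{thm:upper}, Corollary \ref{cor:main}(i)--(ii) and Proposition \ref{prop:MY} hold, under their respective hypotheses, for every local policy.
\end{theorem}

\begin{proof}
The actions are functions of the measurements, so conditioning on them does not change the filter. We still have $dP^\mu/dP^\nu=f$. Under a local policy, the variables in an ancestral set are generated without reference to any node outside it. Consider the node $w$ removed in the proof of Theorem \ref{thm:upper}. All its ancestors lie in $\Gamma'$, so its action $u$ is a function of $Y_{\Gamma'}$. Given $(X_{\Gamma'},Y_{\Gamma'})$, the pair $(X_w,Y_w)$ has law $T^v(dx|\xi,u)Q^v(dy|x)$. Lemma \ref{lem:step} allows the kernel to depend on $R$, so both inductions apply unchanged.
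\end{proof}

\section{An Application}\label{sec:app}

Consider real-valued components with dynamics
\[
X_{n+1}^v=F^v(X_n^{N(v)})+\sigma\xi_n^v,
\]
where the $F^v$ are measurable, $|F^v|\le B$, and the $\xi_n^v$ are independent copies of a standard Gaussian variable $\xi$. The local channels are arbitrary. We have
\[
1-\delta(T^v)\le P(|\xi|\le B/\sigma)\le0.8\,B/\sigma.
\]
On a graph of degree at most $\Delta$, with $\Delta\ge2$, Corollary \ref{cor:main}(i) therefore applies if $\sigma/B\ge0.8(2\Delta-1)^2$. Part (ii) applies if $\sigma/B\ge1.6(2\Delta-1)^2$.

For a concrete case, take a ring with $N(v)=\{v,v+1\}$ and
\[
F^v(x)=B\,\mathrm{sgn}(2x^v+x^{v+1}),\qquad Y_n^v=\mathrm{sgn}(X_n^v),\qquad\sigma=16B.
\]
Here $\delta(T^v)^2\ge0.95^2>0.9$, so we may take $\hat\kappa=0.1$ and $\hat\eta=1$. The smaller root of \eqref{eq:gamma} is then $1/4$. For every size of the ring and all $\mu\ll\nu$,
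\[
E^\mu\tv{\pi^\mu_{n,J}-\pi^\nu_{n,J}}\le2|J|\,4^{-n}\tv{\mu-\nu}.
\]
Taking $J=V$, the entire filter forgets its prior to any fixed accuracy in $O(\log|V|)$ steps.

For comparison, the global coefficients are
\[
\delta(Q)=0,\qquad\delta(T)=2P\big(\xi>\sqrt{|V|}/16\big)\le e^{-|V|/512}.
\]
The condition $\alpha<1$ of \cite{MY} fails for $|V|\ge117$. The entropy rate $1-\delta(T)$ of \cite{BK} guarantees forgetting only after exponentially many steps. The density bounds of \cite{RvH1,RvH2} fail because Gaussian densities with different means have unbounded ratios.

\section{Conclusion}\label{sec:conc}

The local Dobrushin coefficients of the transition and measurement kernels determine the worst-case relative entropy contraction of the filter through an exact percolation formula. For graphs of degree at most $\Delta\ge2$ and $\kappa,\eta>0$, condition \eqref{eq:cond} is necessary and sufficient for uniform dimension-free decay in relative entropy. For total variation bounds proportional to $\tv{\mu-\nu}$, we have not determined the exact threshold. With unrestricted local channels, our results place it between $\kappa=\frac12(2\Delta-1)^{-2}$ and $\kappa=(2\Delta-1)^{-2}$.

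\end{document}
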